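# On the Risk, Robustness, and Reducibility of Minimum f-Divergence Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liese and Vajda extended maximum likelihood to a min–max estimator for every convex $f$ strictly convex at 1. This paper determines which properties of maximum likelihood survive the extension. The risk considered is the median squared Hellinger loss from $n$ observations, maximized over correctly specified models of at most $N$ distributions on finite alphabets of any size. It has the optimal order $(\ln N)/n$ if and only if $f$, less its tangent at 1, is of exact order $(t-1)^2$ near 1, $tf'(t)-f(t)=O(t)$ at infinity, and $f'(t)=O(|\ln t|)$ at zero. For power divergences of order $0<\alpha<1$, the risk has the exact order $N^{(1-\alpha)/\alpha}/n$ when $N$ is large and this ratio is small. For $\alpha\le0$ and $\alpha>1$, it stays bounded away from zero at a fixed $N$. A Hellinger oracle inequality holds in all misspecified finite models if and only if $f$ is quadratic near 1 in the above sense and $f'$ is bounded. Finally, the open problem of reducing the double optimization to simple ones is answered negatively. Except for the Kullback divergence, even a fixed accuracy requires, in the worst case, a number of simple optimizations exponential in the alphabet size.**

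***Index Terms*—Arimoto divergence, Hellinger distance, lower bounds, maximum likelihood, minimum f-divergence estimators, minimum f-divergence tests, power divergences, robustness, Shannon divergence.**

## I. Introduction

Liese and Vajda [10, Sec. VIII] used a supremal representation of the $f$-divergence to define, for a model $\mathbb P$ and a hypothesis $\mathbb P_0\subseteq\mathbb P$, the estimator and test statistic

$$\hat P_n\in\arg\min_{P\in\mathbb P}U(P),\qquad T_n=\min_{P\in\mathbb P_0}U(P),\qquad U(P)=\max_{Q\in\mathbb P}M(P,Q).\tag{1}$$

Here

$$M(P,Q)=D_f(Q,P)+P_nf'_+(q/p)-Qf'_+(q/p),$$

$P_n$ is the empirical distribution, $p,q$ are densities, and $Pg$ denotes the expectation of $g$ under $P$. For $f(t)=t\ln t$ one obtains maximum likelihood and the likelihood ratio test. Their paper ends with two questions. Can the double optimization be reduced to simple optimizations for any other $f$? Is there a general theory of (1) containing that of maximum likelihood?

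The estimators were proposed independently by Broniatowski and Keziou, who studied their asymptotics in fixed regular parametric models [5]. Influence functions were examined in [6] and [11], and the relation to maximum likelihood in exponential families in [4]. Al Mohamad [1] pointed out failures of robustness. Gao *et al.* [8] studied (1) under the name $f$-learning, and Wang and Tan [13] found robust classes of $f$ for related adversarial estimators in contaminated Gaussian models.

Guarantees valid in every finite model are known for maximum likelihood and, in total variation loss, for the closely related estimator of Yatracos [14], [7]. They are also known for the ρ-estimators of Baraud, Birgé, and Sart [3], [2], which use a different, antisymmetric criterion. To our knowledge, neither necessary and sufficient conditions on $f$ nor worst-case rates for general $f$ have been obtained.

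We answer the first question, and treat the second through uniform risk bounds in finite models.

In Section II, we show that the comparisons $M(P,Q)>0$ can form cycles for every divergence except Kullback's. Because of this, our lower bounds do not depend on how ties in (1) are resolved.

In Sections III and IV, we prove upper and lower bounds on the risk and characterize the functions $f$ attaining the order $(\ln N)/n$. Among power divergences only Kullback's does so. The Hellinger divergence has the order $N/n$, exponentially worse in the size of the model, even though the loss is the Hellinger loss.

In Section V, we characterize the robust estimators. The Shannon and Arimoto divergences of [10] both attain the optimal order, but only the Arimoto divergences are robust.

In Section VI, we show that, outside the Kullback case, solving (1) by simple optimizations is in the worst case as costly as listing the whole model, up to a constant factor.

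## II. Convex Functions and Cycles

Throughout, $f$ is convex on $(0,\infty)$, $f(1)=0$, and $f$ is strictly convex at 1, i.e., not affine in any neighborhood of 1. Adding a multiple of $t-1$ does not change $M$, so we assume $f'_+(1)=0$ and hence $f\ge0$. Put

$$\psi(t)=f'_+(t),\qquad\chi(t)=t\psi(t)-f(t),\qquad f_1(t)=t\ln t-t+1.$$

We call $f$ a *Kullback function* if it is a positive multiple of $f_1$. The positive constants $c,C$ and thresholds $n_0,N_0$ depend only on $f$ and may change from line to line.

The functions $\psi,\chi$ are nondecreasing, right-continuous, and vanish at 1. Also $(f(t)/t)'=\chi(t)/t^2$ almost everywhere. Convexity gives, with $f(0)=\lim_{t\downarrow0}f(t)$,

$$s\psi(t)-\chi(t)=f(t)+\psi(t)(s-t)\le f(s),\qquad s\ge0,\ t>0.\tag{2}$$

In particular,

$$\psi(t)\le\chi(t)\le t\psi(t),\qquad\text{and}\qquad-\chi(t)=f(t)+t|\psi(t)|\le f(0)\ \text{ for }t<1.\tag{3}$$

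A *model* is a finite set of strictly positive distributions on a finite alphabet. The assumptions of [10, Th. 17] then hold, and

$$M(P,Q)=\sum_x\Big[p_n(x)\,\psi\Big(\frac{q(x)}{p(x)}\Big)-p(x)\,\chi\Big(\frac{q(x)}{p(x)}\Big)\Big].\tag{4}$$

We call a summand the *contribution* of the letter $x$. It is zero if $q(x)=p(x)$, so $U\ge0$. By (2), it never exceeds $p(x)f(p_n(x)/p(x))$.

*Theorem 1:* If $f$ is not a Kullback function, then there are positive numbers $a_0,\dots,a_{m-1}$, indexed modulo $m$, such that

$$\kappa:=\sum_i\big[\psi(a_{i+1}/a_i)-a_i\chi(a_{i+1}/a_i)\big]>0.\tag{5}$$

*Proof:* Suppose that all such sums are nonpositive. Multiplying the $a_i$ by a factor tending to 0 or to $\infty$ shows that every cycle satisfies

$$\sum_i\psi(a_{i+1}/a_i)\le0,\qquad\sum_ia_i\chi(a_{i+1}/a_i)\ge0.$$

For the cycle $1,s,\dots,s^j$, with $s\ne1$ and $t=s^{-j}$, these inequalities read

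$$\psi(t)\le\frac{\psi(s)}{\ln s}\ln t,\qquad\chi(t)\ge\frac{\chi(s)}{s-1}(t-1).\tag{6}$$

Let $s\uparrow1$ along a sequence with $\psi(s)/\ln s\to b\in[0,\infty]$. By (3), also $\chi(s)/(s-1)\to b$. Given $t>1$, choose $j$ so that $s^{-j}$ tends to $t$ from the right. We obtain

$$\psi(t)\le b\ln t,\qquad\chi(t)\ge b(t-1),\tag{7}$$

and hence $b<\infty$. Integrating the first inequality gives $f\le bf_1$ on $(1,\infty)$. Integrating the second after division by $t^2$ gives $f\ge bf_1$ there.

For $s>1$, both quotients in (6) are therefore equal to $b$. Taking $j=1$ extends (7) to $t<1$. The same two integrations, now over $(t,1)$, give $f=bf_1$ on $(0,1)$. □

We use a growth condition and a local condition:

**(G)** $f(0)<\infty$ and $\chi(t)=O(t)$ as $t\to\infty$.

**(Q)** $c(t-1)^2\le f(t)\le C(t-1)^2$ in a neighborhood of 1.

Under (G), integration of $\chi(t)/t^2$ gives $f(t)\le Ct\ln t$, and hence $\psi(t)\le C\ln t$, for $t\ge2$. Under (Q), we have $f(t)\ge c(\sqrt t-1)^2$ everywhere. Moreover, (2) gives

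$$|\psi(1+\delta)|\le f(1+2\delta)/|\delta|,\qquad0<|\delta|<1/2,\tag{8}$$

so (Q) implies $|\psi(t)|+|\chi(t)|\le C|t-1|$ on $[1/2,2]$.

*Definition 1:* For $0<L\le\infty$, let

$$A_f(L)=1\vee\sup\left\{\frac{|\psi(t)|}{\ln\big(2+1/|t\psi(t)|\big)}:\ 0<t\le\frac12,\ \ t|\psi(t)|\ge\frac1L\right\}.$$

We use $A_f$ only under (G) and (Q). It is then finite for finite $L$, since $t|\psi(t)|\le f(0)-f(t)\to0$ as $t\downarrow0$.

*Lemma 1:* Assume (G) and (Q). There are $K,\eta,c_1>0$, depending only on $f$, with the following properties. For all $t>0$,

$$e^{\psi(t)/K}-1\le\chi(t)/K.\tag{9}$$

Suppose $A_f(L)<\infty$ and put $\theta=\eta/A_f(L)$. Let $\psi_L$ equal zero on $B_L=\{t\le1/2:t|\psi(t)|<1/L\}$ and equal $\psi$ elsewhere. Then for all $t>0$,

$$t\big(e^{-\theta\psi_L(t)}-1\big)+\theta\chi(t)\le-c_1\theta(\sqrt t-1)^2.\tag{10}$$

*Proof:* The assumptions imply $f\le Kf_1$ for some $K$. Substituting $s=e^{\psi(t)/K}$ in (2) gives (9).

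To prove (10), first let $t\ge1$. Since $e^{-z}\le1/(1+z)$ for $z\ge0$, the left side is at most

$$-\theta\,\frac{f-\theta\psi\chi}{1+\theta\psi}.$$

For small $\eta$, it thus suffices that $\psi\chi\le Cf$ and $f\ge c(1+\psi)(\sqrt t-1)^2$. On $[1,2]$ both follow from (Q). For $t\ge2$ they follow from $f\ge ct$, $\chi\le Ct$, and $t\psi=f+\chi\le Cf$.

On $B_L$, the left side equals $\theta\chi(t)$, which is at most $-\theta f(t)$.

For the remaining $t<1$, put $y=|\psi(t)|$. The left side equals $t(e^{\theta y}-1-\theta y)-\theta f(t)$, and it suffices to bound the first term by $\theta f(t)/2$. For $t>1/2$ this term is at most $C\theta^2(1-t)^2$. For $t\le1/2$ put $w=ty\le f(0)$. Definition 1 and Bernoulli's inequality bound the term by

$$\theta w(e^{\theta y}-1)\le\theta w\big[(2+1/w)^\eta-1\big]\le\theta\eta\,(1+f(0)),$$

while $f(t)\ge f(1/2)>0$. A small $\eta$ suffices in both cases. □

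We also need the Gilbert–Varshamov bound: there are at least $e^{\ell/8}$ binary words of length $\ell$ at mutual Hamming distances at least $\ell/4$. Consequently, a set of $2\ell$ letters has at least $e^{\ell/8}$ subsets $S_i$ with

$$|S_i|=\ell,\qquad|S_i\cap S_j|\le3\ell/4\quad(i\ne j).\tag{11}$$

## III. Divergences and Risk: The Upper Bound

Let the observations be independent with distribution $P_0$, and write $H^2(P,Q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Fix any rule for selecting a minimizer in (1). All our bounds hold for every such rule.

*Definition 2:* The risk $R_f(n,N)$ is the infimum of the numbers $h$ such that

$$\Pr\{H^2(P_0,\hat P_n)>h\}\le1/2$$

for all finite alphabets, all models with $|\mathbb P|\le N$, and all $P_0\in\mathbb P$.

*Theorem 2:* Assume (G) and (Q). Let $P_0\in\mathbb P$, $|\mathbb P|\le N$, and $0<\delta\le1/2$. With probability at least $1-\delta$,

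$$H^2(P_0,\hat P_n)\le C\,A_f(CN/\delta)\,\frac{\ln(N/\delta)}n.$$

In particular, $R_f(n,N)\le CA_f(CN)(\ln N)/n$ for $N\ge2$.

*Proof:* Put $\xi=\ln(3N/\delta)$ and $L=72N/(c_1\delta)$. By (9) and independence, $\mathsf E\exp(nM(P_0,Q)/K)\le1$ for every $Q$. Hence $U(P_0)\le K\xi/n$, except with probability $\delta/3$.

For $P\in\mathbb P$, let $t=p_0/p$ and $M_L=P_n\psi_L(t)-P\chi(t)$. Multiplying (10) by $p$ and summing gives

$$P_0e^{-\theta\psi_L(t)}\le1-\theta P\chi(t)-c_1\theta H^2(P_0,P).$$

Therefore

$$\mathsf E\exp\big(-n\theta[M_L-c_1H^2(P_0,P)]\big)\le1.$$

Except with probability $\delta/3$, it follows that $M_L\ge c_1H^2(P_0,P)-\xi/(n\theta)$ for all $P$.

The difference $M_L-M(P,P_0)$ is nonnegative and has expectation

$$P\big[t|\psi(t)|\mathbf 1_{B_L}(t)\big]\le P(t\le1/2)/L\le12H^2(P_0,P)/L.$$

By Markov's inequality, it is at most $c_1H^2(P_0,P)/2$ for all $P$, except with probability $\delta/3$. Outside the three exceptional events,

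$$\frac{c_1}2H^2(P_0,\hat P_n)-\frac\xi{n\theta}\le M(\hat P_n,P_0)\le U(\hat P_n)\le U(P_0)\le\frac{K\xi}n.\qquad□$$

## IV. Divergences and Risk: The Lower Bounds

It is not enough to exhibit a wrong distribution with $U=0$, because the true distribution may have $U=0$ as well. The following construction excludes this.

Let $f$ not be a Kullback function, and take the cycle of Theorem 1. Let $G$ consist of $J$ groups of $m$ letters. Let $\Gamma$ be the set of measures on $G$ whose restriction to each group is a cyclic shift of $(a_0,\dots,a_{m-1})/n$. All of them have the mass $\mu/n$, where $\mu=J\sum a_i$. Fix $\gamma_0\in\Gamma$ and suppose that $P_0$ agrees with $\gamma_0$ on $G$.

Let $E$ be the event that at most $20\mu$ observations fall in $G$ and that, in some group, every letter is observed exactly once. The counts on $G$ converge in distribution to independent Poisson variables. Using also Markov's inequality, we can fix $J$, depending only on $f$, so that $\Pr(E)\ge0.9$ for $n\ge n_0$.

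If a distribution agrees with $\gamma_0$ on $G$, its *copies* are obtained by replacing $\gamma_0$ by the members of $\Gamma$. On $E$, shifting the distinguished group of any copy by one step gives another copy, with $M=\kappa/n$. Thus, if the model contains all the copies,

$$U(Q)\ge\kappa/n\quad\text{for every copy }Q.\tag{12}$$

On $E$, the letters of $G$ also contribute at most $C/n$ to $M(P,Q)$ whenever the restrictions of $P$ and $Q$ belong to $\Gamma$.

*Theorem 3:* If (G) fails, then $R_f(n,N_0)\ge c$ for all $n\ge n_0$. If $f(0)=\infty$, one can take $N_0=2$.

*Proof:* Use letters $x_1,x_2,z$. Let $p_0(z)=1/(10n)$ and $p(z)=p_0(z)/T$, where $T>1$. Divide the remaining mass between $x_1,x_2$ in the proportion $1:2$ for $P_0$ and $2:1$ for $P$. Then $H^2(P_0,P)\ge c$, and the contributions of $x_1,x_2$ are bounded uniformly in $T$. With probability at least $0.9$, the letter $z$ is not observed. We work on this event.

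If $f(0)=\infty$, then (3) gives

$$M(P_0,P)\ge p_0(z)f(1/T)-C,\qquad M(P,P_0)\le C.$$

For large $T$, the unique minimizer in $\{P_0,P\}$ is $P$.

If $\chi(T)/T$ is unbounded, then $f$ is not a Kullback function. Put $\gamma_0$ on $G$ in both distributions before dividing the remaining mass. Let the model consist of $P$ and all copies of $P_0$. On $E$, every copy $Q$ satisfies

$$M(P,Q)\le C-p_0(z)\chi(T)/T<0$$

for a suitable $T$. Thus $U(P)=0$. By (12), $P$ is the unique minimizer with probability at least $0.8$. □

*Theorem 4:* If (G) holds and (Q) fails, then $\limsup_{n\to\infty}nR_f(n,N_0)=\infty$.

*Proof:* i) Suppose that the upper bound in (Q) fails. Put $F(\delta)=f(1+\delta)+f(1-\delta)$, and let $\delta\downarrow0$ along a sequence with $F(\delta)/\delta^2\to\infty$. By convexity, $F(\delta)\le C\delta$. Let $\zeta$ be the reciprocal of a large fixed integer, and put

$$n=\lfloor10^{-4}\delta^{-2}\rfloor,\qquad h=\zeta F(\delta),\qquad\omega=n^{-2}.$$

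The model, on three letters, consists of

$$P_0=\Big(\frac{1-\omega}2,\frac{1-\omega}2,\omega\Big),\qquad Q_s=\Big(\frac{(1-h)(1+s)}2,\frac{(1-h)(1-s)}2,h\Big),$$

where $s\in\zeta\delta\mathbb Z$ and $|s|\le400\delta$. Its size depends only on $\zeta$. For small $\delta$, the central limit theorem shows that, with probability at least $0.9$,

$$P_n=\Big(\frac{1+\sigma}2,\frac{1-\sigma}2,0\Big),\qquad4\delta\le|\sigma|\le400\delta.$$

For the $s$ nearest to $\sigma$, the ratios $p_n/q_s$ at the first two letters are within $C\zeta\delta$ of 1. Hence, by convexity,

$$U(Q_s)\le hf(0)+F(C\zeta\delta)\le C\zeta F(\delta).$$

Now take $s=2\delta\operatorname{sign}\sigma$. At each of the first two letters, $q_s/p_0$ lies between 1 and $p_n/p_0$, at distance at least $\delta$ from 1. By the identity in (2), these letters together contribute at least $F(\delta)/3$ to $M(P_0,Q_s)$. The third contributes $-\omega\chi(h/\omega)\ge-Ch$. So $U(P_0)\ge(1/3-C\zeta)F(\delta)$.

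For small $\zeta$, therefore, $P_0$ is not a minimizer. Every $Q_s$ has $H^2(P_0,Q_s)\ge h/4$, and $nh\to\infty$.

ii) Suppose that only the lower bound in (Q) fails. Then $f$ is not a Kullback function, and $f(1+2\delta)=o(\delta^2)$ along a sequence $0\ne\delta\to0$. Along it, $f(1+\delta)=o(\delta^2)$ and, by (8), $\psi(1+\delta)=o(|\delta|)$. Fix $u>0$ and put $n=\lceil u/|\delta|^3\rceil$.

Use the alphabet $G\cup\{z,x\}$, with $x$ carrying the remaining mass. Let $P_0$ equal $\gamma_0$ on $G$, with $p_0(z)=|\delta|(1+\delta)$. For each vector $\nu$ of counts on $G$ with total at most $20\mu$, define $P_\nu$ by

$$p_\nu(z)=|\delta|,\qquad p_\nu(i)=\max(\nu_i,a_*)/n\quad(i\in G),$$

where $a_*=\min(1,a_0,\dots,a_{m-1})$. The model consists of the $P_\nu$ and the copies of $P_0$. Its size depends only on $f$.

On $E$, let $\nu$ be the observed vector. We bound $M(P_\nu,Q)$ uniformly in $Q$. An observed letter of $G$ contributes at most zero because $p_\nu=p_n$ there. An unobserved one does so because $q\ge p_\nu$ there. The letter $z$ contributes either zero or

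$$|\delta|f(1+\delta)+(p_n(z)-p_0(z))\psi(1+\delta)=o(|\delta|^3)+O_P\big(\sqrt{|\delta|/n}\big)\,o(|\delta|)=o_P(1/n).$$

By the upper bound in (Q), with probability tending to one the letter $x$ contributes at most

$$C(p_n(x)-p_\nu(x))^2=O_P(|\delta|/n+\delta^4+n^{-2})=o_P(1/n).$$

Thus, for small $\delta$, with probability at least $0.8$ the event $E$ occurs and $U(P_\nu)<\kappa/n$. By (12), no copy is then a minimizer. All other members have loss at least $|\delta|(\sqrt{1+\delta}-1)^2\ge u/(5n)$, and $u$ was arbitrary. □

The next theorem matches Theorem 2, up to constant factors in the bound and in the argument of $A_f$.

*Theorem 5:* Assume (G) and (Q). There is $c_0>0$, depending only on $f$, such that for $N\ge N_0$ and $n\ge CA_f(c_0N)\ln N$,

$$R_f(n,N)\ge c\,A_f(c_0N)\,\frac{\ln N}n.$$

*Proof:* Put $\zeta=1/[4(1+f(0)+\psi(2))]$, $c_0=\zeta/(24e)$, and $A=A_f(c_0N)$. Let $A_0$ be a large constant.

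If $A\le A_0$, the classical bound valid for all estimators suffices. Take $\ell=\lceil8\ln N\rceil$ and $N$ sets from (11). Give each letter the mass $(1\pm\varepsilon)/(2\ell)$ according to its membership in $S_i$, where $\varepsilon^2$ is a small multiple of $(\ln N)/n$. The mutual squared Hellinger distances are at least $c\varepsilon^2$, and the Kullback divergences are at most $C\varepsilon^2$. Fano's inequality gives the assertion (see [12, Ch. 2]). This case covers Kullback functions, for which $A_f$ is bounded.

Let now $A>A_0$. Choose $t\le1/2$ such that $y=|\psi(t)|$ and $\lambda=\ln(2+1/(ty))$ satisfy

$$ty\ge1/(c_0N),\qquad A/2\le y/\lambda\le A.$$

By increasing $A_0$, we can make $y$ exceed any prescribed constant and ensure that

$$t\le1/4,\qquad\psi(1/t)\le C\ln(1/t)\le C(\lambda+\ln y)\le y/2.\tag{13}$$

Put

$$L=\Big\lceil\frac3{\zeta ty}\Big\rceil,\qquad j=\Big\lfloor\frac{\ln(N/2)}{\ln(2eL)}\Big\rfloor,\qquad a=\frac3{nL},\qquad b=\frac at.$$

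Since $ty\le f(0)$, we have $L\le6/(\zeta ty)$. Hence $2eL\le N/2$ and $j\ge1$. Also $\lambda\le\ln(2eL)\le C\lambda$. It follows that

$$\frac{\zeta y}{2n}\le b\le\frac{\zeta y}n,\qquad cA\ln N\le jy\le CA\ln N.\tag{14}$$

The alphabet consists of $G$, a set $Z$ of $2jL$ letters, and a letter $x$ carrying the remaining mass. Let $P_0$ equal $\gamma_0$ on $G$ and give the mass $a$ to each letter of $Z$. For each $j$-element set $S\subset Z$, obtain $P_S$ from $P_0$ by raising the masses on $S$ from $a$ to $b$.

The model consists of all $P_S$ and all copies of $P_0$. It has at most $(2eL)^j+|\Gamma|\le N$ members. By (14) and the assumption on $n$, each member gives $x$ a mass of at least $1/2$.

Split $Z$ into $2j$ groups of $P_0$-mass $3/n$. Each is unobserved with probability at most $e^{-3}$. By Markov's inequality, at least $j$ letters of $Z$ are observed with probability at least $0.9$. Assume this event and $E$, and let $S$ consist of the $j$ most frequently observed letters of $Z$. We show that $U(P_S)=0$.

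For $Q=P_{S'}$, pair the letters of $S\setminus S'$ with those of $S'\setminus S$. The counts $\nu,\nu'$ in a pair satisfy $\nu\ge\max(1,\nu')$. By (3), (13), and (14), the pair contributes

$$-\frac{\nu y}n-b\chi(t)+\frac{\nu'\psi(1/t)}n-a\chi(1/t)\le-\frac y{2n}+bf(0)<0.$$

All other letters contribute zero.

If $Q$ is a copy of $P_0$, then $q(x)/p_S(x)\in[1,2]$. Since $\chi\ge\psi$, the letter $x$ contributes at most $(1-p_S(x))\psi(2)$. Consequently,

$$M(P_S,Q)\le j\Big(-\frac yn+bf(0)\Big)+\psi(2)\Big(jb+\frac{6j+\mu}n\Big)+\frac Cn\le\frac jn\Big(-\frac{3y}4+C\Big)<0.$$

Thus $U(P_S)=0$, and by (12) every minimizer is some $P_{S'}$. Its loss is at least

$$j(\sqrt b-\sqrt a)^2\ge jb/4\ge cA(\ln N)/n.$$

This happens with probability at least $0.8$. □

*Corollary 1:* The bound $R_f(n,N)\le C(\ln N)/n$ holds for all $n\ge1$ and $N\ge2$ if and only if (Q) holds and

$$\chi(t)=O(t)\ \text{ as }t\to\infty,\qquad\psi(t)=O(|\ln t|)\ \text{ as }t\downarrow0.$$

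*Proof:* By Theorems 2–5, the bound is equivalent to (G), (Q), and the boundedness of $A_f$. Under (Q), we have $|\psi(t)|\ge|\psi(1/2)|>0$ for $t\le1/2$, so a bounded $A_f$ gives $\psi(t)=O(|\ln t|)$. Conversely, this estimate implies $f(0)<\infty$ and $t|\psi(t)|\le C\sqrt t$. The denominator in Definition 1 is then at least $c|\ln t|$, so $A_f$ is bounded. □

*Example 1:* For the power divergence of order $\alpha$, parametrized as in [10, (17)],

$$\psi(t)=\frac{t^{\alpha-1}-1}{\alpha-1},\qquad\chi(t)=\frac{t^\alpha-1}\alpha,$$

with limits at $\alpha=0,1$. Condition (G) holds exactly for $0<\alpha\le1$. For $0<\alpha<1$ and $t\le1/2$, the product $t|\psi(t)|$ has the order $t^\alpha$. Hence $A_f(N)$ has the order $N^{(1-\alpha)/\alpha}/\ln N$. For $N\ge N_0$ we obtain the following orders.

| Divergence | Order of $R_f(n,N)$ | Range |
|---|---|---|
| $\alpha\le0$, including reversed Kullback | $1$ | $n\ge n_0$ |
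| $0<\alpha<1$, including Hellinger | $N^{(1-\alpha)/\alpha}/n$ | $n\ge CN^{(1-\alpha)/\alpha}$ |
| $\alpha=1$, Kullback | $(\ln N)/n$ | $n\ge C\ln N$ |
| $\alpha>1$, including Pearson | $1$ | $n\ge n_0$ |

*Remark 1:* The unfavorable models depend on $n$. The lower bounds exclude guarantees that are uniform over models, such as the one enjoyed by maximum likelihood. They do not contradict asymptotic results for a fixed regular model.

## V. Divergences and Robustness

We now allow $P_0\notin\mathbb P$ and put $\varepsilon=\min_{P\in\mathbb P}H^2(P_0,P)$.

*Definition 3:* The function $f$ is *robust* if there is $C$ such that, for all $n$, all $P_0$, and all models with $N\ge2$ members,

$$\Pr\Big\{H^2(P_0,\hat P_n)\le C\Big(\varepsilon+\frac{\ln N}n\Big)\Big\}\ge\frac12.$$

*Theorem 6:* The function $f$ is robust if and only if (Q) holds and $\psi$ is bounded. In that case, for every $\xi>0$, with probability at least $1-2Ne^{-\xi}$,

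$$H^2(P_0,\hat P_n)\le C(\varepsilon+\xi/n).\tag{15}$$

The sufficiency part rests on the idea behind ρ-estimation [3], [2]: bounded functions of likelihood ratios are stable under Hellinger perturbations.

*Proof:* Let $\psi$ be bounded and (Q) hold. Then (G) holds, and Lemma 1 applies with $L=\infty$ and $\psi_L=\psi$. Let $P_*\in\mathbb P$ attain $\varepsilon$. For a bounded function $g$, put $v=e^{g/2}-1$. From

$$p_0-p_*=2\sqrt{p_*}(\sqrt{p_0}-\sqrt{p_*})+(\sqrt{p_0}-\sqrt{p_*})^2$$

we obtain

$$P_0v\le P_*(v+v^2/2)+(2+\|v\|_\infty)\varepsilon=\tfrac12P_*(e^g-1)+(2+\|v\|_\infty)\varepsilon.$$

Apply this to $g=\psi(q/p_*)/K$ and to $g=-\theta\psi(p_*/p)$. By (9) and (10),

$$\mathsf E\,e^{nM(P_*,Q)/(2K)}\le e^{Cn\varepsilon},\qquad\mathsf E\,e^{-n\theta[M(P,P_*)-c_1H^2(P,P_*)]/2}\le e^{Cn\varepsilon}.$$

Except with probability $2Ne^{-\xi}$, it follows that

$$c_1H^2(\hat P_n,P_*)-C(\varepsilon+\xi/n)\le U(\hat P_n)\le U(P_*)\le C(\varepsilon+\xi/n).$$

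The triangle inequality for $H$ gives (15).

Conversely, a robust $f$ satisfies (G) and (Q) by Theorems 3 and 4. Suppose that $\psi$ is unbounded. Use letters $x_1,x_2,z$ with

$$p_0(z)=p(z)=3/n,\qquad p_*(z)=3/(nT),\qquad T>1.$$

Divide the remaining mass in the proportion $1:2$ for $P_0$ and $P_*$, and $2:1$ for $P$. For large $n$, we have $H^2(P_0,P_*)\le6/n$ and $H^2(P_0,P)\ge c$. The letter $z$ is observed with probability at least $0.95$. We work on this event.

If $\psi$ is unbounded above, then

$$M(P_*,P)\ge\psi(T)/n-C,\qquad M(P,P_*)\le C.$$

For large $T$, the estimator selects $P$ from $\{P_*,P\}$.

Otherwise, $\psi(0+)=-\infty$ and $f$ is not a Kullback function. Add $G$ with the measure $\gamma_0$ to all three distributions, and let the model consist of $P$ and the copies of $P_*$. On $E$, every copy $Q$ satisfies

$$M(P,Q)\le C+\psi(1/T)/n<0$$

for large $T$. By (12), the estimator again selects $P$. In both cases $N$ is bounded and $\varepsilon\le6/n$, which contradicts robustness as $n\to\infty$. □

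*Example 2:* The Shannon divergence of [10, (46)], with $0<\pi<1$, has

$$\psi(t)=\pi\ln\frac t{\pi t+1-\pi},\qquad\chi(t)=(1-\pi)\ln(\pi t+1-\pi).$$

It attains the optimal order by Corollary 1, but is not robust. For $\pi=1/2$ the criterion is, up to an affine change, that of generative adversarial networks [9] with discriminators $q/(p+q)$. The Arimoto functions of [10, (54)], with $0<\alpha,\pi<1$, have bounded derivatives and positive second derivatives. They are all robust.

## VI. Double and Simple Optimizations

We give a broad meaning to the reduction asked for in [10].

*Definition 4:* A *simple optimization* takes an arbitrary real function of one distribution and returns a minimizer of it over $\mathbb P$ or over $\mathbb P_0$. Ties are resolved by a fixed ordering of distributions. A *procedure* knows $f$, the alphabet, and the sample, and accesses the model only through simple optimizations. It may randomize, adapt each criterion to the earlier answers, and compute without restriction.

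For a Kullback function, one simple optimization gives $\hat P_n$ and two give $T_n$ [10, Examples 12 and 13]. For any $f$, a model with $N$ members and its hypothesis can be listed by $O(N)$ simple optimizations.

*Theorem 7:* Let $f$ not be a Kullback function. There are $\delta,c,k_0,n_0>0$ with the following property. For every alphabet size $k\ge k_0$ and every $n\ge n_0$, there are a sample of size $n$ and an integer $N\ge e^{ck}$ such that each of the following tasks requires at least $cN$ simple optimizations in the worst case, if it is to be solved with probability at least $2/3$ in every model with at most $N$ members:

i) finding $P\in\mathbb P$ with $U(P)\le\min_{\mathbb P}U+\delta$;

ii) computing $T_n$ with error at most $\delta$, for an arbitrary hypothesis $\mathbb P_0$.

*Proof:* Put $g(u,v)=-u\chi(v/u)$. We first find positive $u,u',v,v'$ with

$$\Delta:=g(u',v')+g(u,v)-g(u',v)-g(u,v')>0.\tag{16}$$

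If all such expressions vanish, then $u\chi(v/u)-\chi(v)$ does not depend on $v$, and so equals $-\chi(u)$. Hence $\chi(ut)=\chi(u)+u\chi(t)$. Exchanging $u$ and $t$ shows that $\chi$ is a multiple of $t-1$, which makes $f$ a Kullback function. So some $\Delta$ is nonzero, and exchanging $v,v'$ if necessary gives (16).

Take the cycle (5), put $\ell=\lfloor(k-m-4)/2\rfloor$, and choose sets $S_1,\dots,S_I$ as in (11), with $I\ge e^{\ell/8}\ge3$. We define distributions $P^i$ and $Q^{j,s}$, for $1\le i,j\le I$ and $s$ modulo $m$, together with empirical masses. The alphabet has four parts, and $\lambda>0$ is a small constant.

The first part has $m$ letters. At the $l$th letter, the masses of $P^i$, $Q^{j,s}$, and $P_n$ are $\lambda a_l$, $\lambda a_{l+s}$, and $\lambda$. This part contributes $\lambda\kappa$ to $M(Q^{j,s},Q^{j,s+1})$. Its largest contribution to $M(P^i,Q^{j,s})$, over $s$, is $\lambda\kappa'$ for some $\kappa'\ge\kappa$.

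The second part has two letters, with masses $\lambda w(2,1)$ under $P^i$, $\lambda w(1,2)$ under $Q^{j,s}$, and $\lambda w(3,0)$ under $P_n$. Its contribution to $M(P^i,Q^{j,s})$ is

$$\lambda w\,[3\psi(\tfrac12)-2\chi(\tfrac12)-\chi(2)]\le\lambda w\,[\psi(\tfrac12)-\psi(2)]<0.$$

Choose $w>0$ so that it equals $\lambda(\kappa/2-\kappa')$.

The third part has $2\ell+1$ unobserved letters, whose masses we give in units of $\lambda\zeta$. On the first $2\ell$ letters, $P^i$ has the mass $u'/\ell$ inside $S_i$ and $u/\ell$ outside. Similarly, $Q^{j,s}$ has $v'/\ell$ inside $S_j$ and $v/\ell$ outside. The last letter has the mass $v+v'$ under $P^i$ and $u+u'$ under $Q^{j,s}$, so the totals agree. The contribution to $M(P^i,Q^{j,s})$ is a constant plus

$$d\,|S_i\cap S_j|/\ell,\qquad d=\lambda\zeta\Delta.$$

Fix $\zeta$, independently of $\ell$, so that this part contributes at most $\lambda\kappa/10$ in absolute value for every pair of members.

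The remaining one or two letters carry the remaining mass, identically for all members, and the remaining observations. They contribute zero. For $n\ge n_0$, rounding the empirical masses to multiples of $1/n$ changes each value of $M$ by at most $\lambda\kappa/20$, in a way independent of $i,j$. Thus, for some $b$,

$$M(Q^{j,s},Q^{j,s+1})\ge0.95\lambda\kappa,\qquad M(P^i,P^j)\le0.1\lambda\kappa,$$

$$\max_sM(P^i,Q^{j,s})=b+d\,\frac{|S_i\cap S_j|}\ell\in[0.35\lambda\kappa,\ 0.65\lambda\kappa].$$

Let $\mathbb P$ contain all these distributions, and put $N=(m+1)I$ and $\mathbb P_0=\{P^1,\dots,P^I\}$. In this model $T_n=b+d$.

Obtain $\mathbb P^{(i)}$ by deleting all $Q^{i,s}$. In that model, $U(P^i)\le b+3d/4$, whereas every other member has $U\ge b+d$. Put $\delta=d/10$. Then $P^i$ is the only solution of task i) in $\mathbb P^{(i)}$. For task ii), the admissible answers in $\mathbb P$ and $\mathbb P^{(i)}$ are disjoint.

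Consider a procedure using at most $r$ optimizations. Fix its randomization and run it on $\mathbb P$. Unless some answer is one of the $Q^{i,s}$, the run on $\mathbb P^{(i)}$ is identical. Hence the runs differ for at most $r$ values of $i$.

For a uniformly random $i$, task i) is therefore solved in $\mathbb P^{(i)}$ with probability at most $(r+1)/I$. For task ii), both runs must be correct, and so must differ, with probability at least $1/3$. In either case $r\ge I/3$. □

By Theorems 6 and 7, no $f$ gives an estimator that is both robust and reducible to a bounded number of simple optimizations. We have not determined the exact order of $R_f(n,N)$ when (G) holds and (Q) fails; Theorem 4 shows only that it is not optimal.
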